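# A sharp efficiency limit for optimal transport subsampling, with application to kernel density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport subsampling matches $n$ observations in $\mathbb R^d$ to reference points in the unit cube, and keeps the $r$ observations whose partners lie closest to a space-filling design. We ask how much can be gained by choosing the design well. We show that the efficiency relative to simple random subsampling is at most of order $n^{2/d}$. For every population density in dimension $d\ge2$, every randomized design and every $r\le n/2$, the mean squared difference between the subsample mean and the sample mean is at least $c\,n^{-2/d}/r$. The reason is that the matched observations carry conditionally independent noise, which no design can cancel. For $d\ge3$ and smooth transport maps, a balanced version of the method attains the bound. Consequently, the smallest subsample of this kind that reproduces a kernel density estimator of bandwidth $h$ within its sampling error has size of order $n(nh^d)^{-2/d}$. A weaker bound, with explicit constants, holds for every deterministic design and every reference set.

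## 1 Introduction

Given independent observations $X_1,\dots,X_n$ with an unknown density $p$ on $\mathbb R^d$, we wish to keep $r\ll n$ of them so that averages over the subsample stay close to averages over the sample. Simple random subsampling has mean squared error of order $1/r$. A model-free method is useful to the extent that it improves on this.

Two families of such methods are relevant here. The first works directly with the observed values. It includes support points (Mak and Joseph, 2018), discrepancy-based coresets (Phillips and Tai, 2020) and kernel thinning (Dwivedi and Mackey, 2024). Turner et al. (2021) determine the minimax risk of coreset-based density estimation. The second family makes the data uniform and then applies a space-filling design. The SPARTAN method of Zhang et al. (2023) matches the data to a synthetic uniform sample by optimal transport. It then keeps the observations matched to the synthetic points nearest to the design.

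The second approach promises to transfer the fast rates of quasi-Monte Carlo integration to subsampling. Zhang et al. study $r=O(n^{1/d})$ and use the design only through its star discrepancy. Far more accurate designs exist for smooth integrands, which raises a question: **how much can the best design gain, once it is passed through an empirical transport map?**

The known accuracy of that map does not give the answer. For $d\ge3$, its error at a typical point is of order $n^{-1/d}$ under regularity conditions (Deb et al., 2021; Manole et al., 2024). But errors at different points can cancel. Indeed, the average of all $n$ matched observations is exactly the sample mean. To our knowledge, no lower bound on this cancellation is known.

We show that a fixed part of the error behaves as white noise. This limits the efficiency of every randomized design to $O(n^{2/d})$, with no assumption on the smoothness or support of $p$. We also give a rule that attains the limit. For density estimation, the transport approach can then use smaller subsamples than the discrepancy bounds give when $d=3$, and it must use larger ones when $d\ge5$.

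Our starting point is a change of variables to the shortest-path tree of the dual assignment problem. Mordant (2026) used such a change of variables for assignment with independent costs, and Caracciolo et al. (2026) study spanning trees in the assignment problem. We also freeze $n-1$ observations and move the last one, as Xu (2026) does to obtain Dirichlet cell masses. We prove the versions that we need. The new ingredient is an estimate showing that each observation keeps fluctuations of size $n^{-1/d}$ after the tree and the dual variables are revealed.

## 2 Preliminaries

### 2.1 Randomized space-filling designs

Let $\mu$ be the uniform distribution on $[0,1]^d$. A *randomized design* is a random list $s_1,\dots,s_r$ in which each point has law $\mu$. The joint law is arbitrary. Examples include Latin hypercubes, scrambled nets, and any deterministic design shifted modulo one by a uniform vector.

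For upper bounds we use a stratified design in the manner of Haber (1969). Fix an integer $\beta\ge1$ and a spherical $(\beta-1)$-design $y_1,\dots,y_{m_0}$ on the unit sphere of $\mathbb R^3$. Such designs exist (Seymour and Zaslavsky, 1984), and a regular tetrahedron serves for $\beta=3$.

Let $\theta$ be uniform on that sphere. By Archimedes' theorem, each number $(1+\theta\cdot y_i)/2$ is uniform on $[0,1]$. Averaging over these numbers integrates polynomials of degree less than $\beta$ exactly. The Cartesian product of $d$ independent copies is therefore a randomized design with $m=m_0^d$ points and the same exactness.

Divide the cube into $S^d$ equal subcubes, and put an independent rescaled copy in each. Listed in random order, the resulting $r=mS^d$ points form the *stratified design of order $\beta$*.

### 2.2 Optimal transport maps and rank-based rules

Fix distinct reference points $u=(u_1,\dots,u_n)$, with $n\ge2$. The matching of the data to these points that minimizes the sum of squared distances is almost surely unique. Write $Z_j$ for the observation matched to $u_j$. The $Z_j$ are the order statistics associated with the transport ranks of Chernozhukov et al. (2017).

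Let $\mathcal Q$ be the grid of half-open cubes in $\mathbb R^d$ with side $\delta=n^{-1/d}$ and corners in $\delta\mathbb Z^d$. We measure the clustering of the reference points by
$$\Gamma(u)=\sum_{Q\in\mathcal Q}\big(\#\{j:u_j\in Q\}\big)^2 .$$

**Definition 1.** A *rank-based rule* is a random pair $(u,N)$, independent of the data, where $N_1,\dots,N_n$ are nonnegative integers with sum $r$. Its subsample contains $N_j$ copies of $Z_j$. Put $q_j=E(N_j\mid u)/r$. The rule is *$\kappa$-regular* if all $u_j$ lie in $[0,1]^d$ and
$$E\,\Gamma(u)\le\kappa n,\qquad E\sum_jq_j^2\le\kappa/n .$$

In SPARTAN, the $u_j$ are an independent sample from $\mu$, and $N_j$ counts the design points whose nearest reference point is $u_j$.

**Lemma 1.** *SPARTAN, run with any randomized design independent of the data and the synthetic sample, is $\kappa$-regular for some $\kappa$ depending only on $d$.*

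Let $K_h$ be the $\mathcal N(0,h^2I)$ density. We compare
$$\bar Y=\frac1r\sum_jN_jZ_j\quad\text{with}\quad\bar X=\frac1n\sum_iX_i,$$
$$\widehat p^{\,*}=\frac1r\sum_jN_jK_h(\cdot-Z_j)\quad\text{with}\quad\widehat p=\frac1n\sum_iK_h(\cdot-X_i).$$
Throughout, $p$ has a finite covariance matrix $\Sigma$. Simple random subsampling without replacement gives $E|\bar Y-\bar X|^2=(1/r-1/n)\operatorname{tr}\Sigma$. The *efficiency* of a rule is this quantity divided by the rule's own value of $E|\bar Y-\bar X|^2$.

## 3 Main algorithm

The nearest-neighbor step of SPARTAN selects a reference point with probability equal to the volume of its Voronoi cell. The rule that attains our bound uses cells of equal volume instead.

**Algorithm 1 (balanced selection after optimal transport).**

- *Step 1.* Draw $u_1,\dots,u_n$ independently from $\mu$, and compute $Z_1,\dots,Z_n$.
- *Step 2.* Let $V_j$ be the set sent to $u_j$ by the optimal transport from $\mu$ to $n^{-1}\sum_j\delta_{u_j}$. It has volume $1/n$.
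- *Step 3.* Generate an independent stratified design of order $\beta$.
- *Step 4.* For each design point, find the cell $V_j$ that contains it and select $Z_j$.

When $n$ is a $d$th power, the $V_j$ may instead be equal subcubes with centers $u_j$, and Step 4 reduces to rounding. Both versions have $q_j=1/n$ and are $2$-regular.

## 4 Theoretical results

Our main result concerns arbitrary linear combinations of the order statistics. Proofs are given in the Supplemental Material.

For a measurable map $g$ from $\mathbb R^d$ into a separable Hilbert space, put
$$\Delta_g(t)=\inf_{|x-y|\ge t}\|g(x)-g(y)\|.$$
For a random element $W$ of that space, write $\operatorname{Var}W=E\|W-EW\|^2$.

**Theorem 1.** *Let $d\ge2$, $\lambda\ge1$ and $0<\varepsilon<1$. There is $\eta=\eta(p,\lambda,\varepsilon)>0$ with the following property. For every $n$ and all distinct reference points in $[0,1]^d$ with $\Gamma(u)\le\lambda n$, there is a set $B$ of at most $\varepsilon n$ indices such that*
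$$\operatorname{Var}\Big(\sum_{j=1}^na_j\,g(Z_j)\Big)\ \ge\ \frac14\,\Delta_g(\eta n^{-1/d})^2\sum_{j\notin B}a_j^2\tag{1}$$
*for all real $a_1,\dots,a_n$ and all $g$ with $E\|g(X_1)\|^2<\infty$.*

The right side of (1) does not depend on the signs of the weights, so no arrangement of them produces further cancellation. The explanation is geometric. The data have $nd$ coordinates, while the optimality of the matching is certified by $n-1$ dual variables. Once a suitable certificate is fixed, the observations can still slide independently along $(d-1)$-dimensional walls. Most of these walls are not much smaller than $n^{-1/d}$.

**Corollary 1.** *Let $d\ge2$. There is $c=c(p,\kappa)>0$ such that every $\kappa$-regular rule with $r\le n/2$ satisfies*
$$E|\bar Y-\bar X|^2\ \ge\ c\,\frac{n^{-2/d}}{r},\tag{2}$$
$$E\|\widehat p^{\,*}-\widehat p\|_{L^2}^2\ \ge\ \frac{c}{rh^d}\min\{1,(nh^d)^{-2/d}\}\qquad\text{for all }h>0.\tag{3}$$
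*The same bounds hold when $\bar X$ and $\widehat p$ are replaced by any nonrandom targets.*

By Lemma 1, this covers SPARTAN with every randomized design. The proof also covers any fixed design, for all shifts modulo one outside a set of arbitrarily small measure. The constant $c$ then depends on that measure.

The next result has a weaker exponent but no exceptions, and its constant is explicit in every dimension. Suppose that for every unit vector $\nu$ there is a function $\bar p_\nu$ on $\mathbb R$ with
$$p(x)\le\bar p_\nu(x\cdot\nu),\qquad\int\bar p_\nu\le b.$$
For a bounded density with bounded support, $b$ can be taken as $\sup p$ times the diameter of the support. For the standard Gaussian density, $b=(2\pi)^{-(d-1)/2}$.

**Theorem 2.** *Let $d\ge2$ and $r<n$. Every rank-based rule, with reference points anywhere in $\mathbb R^d$, satisfies*
$$E|\bar Y-\bar X|^2\ \ge\ \Big(\frac1r-\frac1n\Big)\frac{d-1}{2\pi e}\,(bn^2)^{-2/(d-1)}.$$
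*For standard Gaussian data, the efficiency is therefore at most $\frac{ed}{d-1}\,n^{4/(d-1)}$. It is at most $1+o(1)$ if $n\to\infty$ and $\log n=o(d)$.*

For example, with $n=10^4$ standard Gaussian observations in dimension $20$, no design and no reference set achieves an efficiency of $20$.

For a matching upper bound we need a smooth population map.

- **Condition (a).** The density $p$ is the law of $T(U)$, where $U\sim\mu$ and $T=\nabla\phi$. Here $\phi\in C^{\beta+1}([0,1]^d)$ and $L^{-1}I\preceq\nabla^2\phi\preceq LI$.

Products of smooth positive densities on compact intervals satisfy this condition for every $\beta$.

**Theorem 3.** *Let $d\ge3$ and assume Condition (a). For $r=mS^d$ and $0<h\le1$, Algorithm 1 satisfies*
$$E|\bar Y-\bar X|^2\le\frac Cr\big(n^{-2/d}+r^{-2\beta/d}\big),$$
$$E\|\widehat p^{\,*}-\widehat p\|_{L^2}^2\le\frac{C}{rh^d}\big\{(nh^d)^{-2/d}+(rh^d)^{-2\beta/d}\big\},$$
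*where $C$ depends only on $\phi$, $\beta$ and the spherical design. For $d=2$, the first term of each bound gains a factor $\log n$.*

Thus, for $d\ge3$ and $r=mS^d$ between $n^{1/\beta}$ and $n/2$, the best efficiency of a regular rule is exactly of order $n^{2/d}$. In this range the optimal error decreases at the Monte Carlo rate in $r$.

Call a subsample *lossless* if its error is of the order of the sampling variance of the full-sample estimator. This order is $1/n$ for the mean and $1/(nh^d)$ for the density estimator.

**Corollary 2.** *Let $d\ge3$, assume Condition (a) with $\beta=3$, and let $n^{-1/d}\le h\le1$. For fixed $\kappa\ge2$, the smallest size of a lossless $\kappa$-regular rule is of order*
$$n^{1-2/d}\ \text{ for the mean},\qquad n\,(nh^d)^{-2/d}\ \text{ for the density estimator}.$$
*For $h=n^{-1/(d+4)}$, the second size is $n^{1-8/\{d(d+4)\}}$.*

For comparison, the coresets of Phillips and Tai (2020) approximate $\widehat p$ uniformly within $1/(rh^d)$, up to logarithmic factors. Up to such factors, they are lossless at size $n(nh^d)^{-1/2}$. When $nh^d$ grows polynomially, Algorithm 1 improves on this size for $d=3$ and matches it for $d=4$. For $d\ge5$, every regular rule needs polynomially more points.

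We do not rely on the density estimation rate stated in Theorem 1 of Zhang et al. (2023), which needs a restriction on the dimension. For $d\ge7$, its bandwidth, essentially $r^{-2/(d+6)}$, gives $rh^d\to0$. The mass of the estimator then concentrates on a set of vanishing volume.

## 5 Discussion

We determined the order of the largest gain that a randomized design can provide after empirical optimal transport. The limit arises because the selection sees the ranks but not the observed values. Exceeding it requires a step that inspects those values.

Three gaps remain:

- For one prescribed deterministic design, we prove the exponent $4/(d-1)$ rather than $2/d$.
- For $d=2$, our upper and lower bounds differ by a logarithm.
- Our upper bound concerns equal-volume cells. For the original nearest-neighbor step we prove only the lower bounds.

All results concern the exact matching, and they do not cover its projection-based approximations.

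# Supplemental Material

## A Essential lemmas

In this section the reference points are fixed. The optimal matching maximizes the sum of inner products. For $z=(z_1,\dots,z_n)$, give the arc $j\to k$ the length
$$\ell_{jk}=z_j\cdot(u_j-u_k).$$
Matching each $z_j$ to $u_j$ is the unique optimum exactly when every directed cycle has positive length. Let $\mathcal C$ be the set of such $z$. Then $Z=(Z_1,\dots,Z_n)$ has density $n!\,1_{\mathcal C}(z)\prod_jp(z_j)$.

For $z\in\mathcal C$, let $w_j$ be the length of the shortest simple path from $j$ to $n$, with $w_n=0$. Two different paths from $j$ to $n$ have lengths that differ by a nonzero linear form in $z$. To see this, consider the coefficient of $z_i$ at the vertex $i$ where they first separate. Shortest paths are therefore unique for almost every $z$.

Let $\pi(j)$ be the vertex after $j$ on its shortest path, and set $\pi(n)=n$. Evaluate $w$ and $\pi$ at $Z$, and put $\mathcal G=\sigma(w,\pi)$.

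**Lemma S1 (conditional independence).** *Given $\mathcal G$, the vectors $Z_1,\dots,Z_n$ are independent. Moreover, $u_j$ and $u_{\pi(j)}$ are both subgradients at $Z_j$ of*
$$\varphi_w(x)=\max_k(x\cdot u_k-w_k).$$

*Proof.* Let $F_j(w,k)$ be the set of $x$ for which $x\cdot(u_j-u_l)+w_l-w_j$ vanishes at $l=k$ and is positive for all $l\ne j,k$.

Suppose $z\in\mathcal C$ has unique shortest paths. For $j<n$, follow the arc $j\to l$ by the shortest path from $l$. Since cycles are positive, this walk has length at least $w_j$, with equality only if $l=\pi(j)$. For $j=n$, the same walk is a cycle and has positive length. Hence $z_j\in F_j(w,\pi(j))$ for every $j$, which proves the second assertion. The arcs $j\to\pi(j)$, $j<n$, form a tree directed towards $n$.

Conversely, take any such tree $t$ and any $w$ with $w_n=0$. Suppose $z_j\in F_j(w,t(j))$ for all $j$. The reduced lengths $\ell_{jl}+w_l-w_j$ vanish on the arcs of $t$ and are positive on all other arcs. Every cycle contains an arc outside $t$, so $z\in\mathcal C$. The shortest paths are the paths of $t$, and their lengths are the $w_j$.

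Now fix $t$. For $j<n$, write $z_j=y_j+\tau_j\nu_j$, where $\nu_j$ is the unit vector along $u_j-u_{t(j)}$ and $y_j\perp\nu_j$. The equations
$$w_j-w_{t(j)}=|u_j-u_{t(j)}|\,\tau_j$$
define a linear bijection between $(\tau_j)_{j<n}$ and $(w_j)_{j<n}$. On the event $\{\pi=t\}$, the joint density of $(w,y_1,\dots,y_{n-1},z_n)$ is therefore a constant multiple of
$$\prod_{j=1}^np(z_j)\,1\{z_j\in F_j(w,t(j))\}.$$
For fixed $w$, the $j$th factor depends only on $y_j$, or only on $z_n$ when $j=n$. ∎

Let $Z_j'$ be a conditionally independent copy of $Z_j$ given $\mathcal G$. Lemma S1 and the law of total variance give
$$\operatorname{Var}\Big(\sum_ja_jg(Z_j)\Big)\ge\sum_ja_j^2\,v_j(g),\tag{S1}$$
where
$$v_j(g)=E\operatorname{Var}\{g(Z_j)\mid\mathcal G\}=\tfrac12E\|g(Z_j)-g(Z_j')\|^2 .$$

Let $J$ be the index matched to $X_1$, and write $X_{-1}=(X_2,\dots,X_n)$. By exchangeability, $J$ is uniform and independent of $Z$. Let $\nu_{jk}$ be the unit vector along $u_j-u_k$, and let $\nu_{jj}$ be any unit vector. Write $\omega$ for the volume of the unit ball in $\mathbb R^{d-1}$.

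**Lemma S2 (tubes).** *Let $c_1,\dots,c_n$ be $\mathcal G$-measurable vectors, and let $t>0$. There are sets $\mathcal T_{jk}(t)\subset\mathbb R^d$, depending only on $X_{-1}$, with two properties.*

1. *Every section of $\mathcal T_{jk}(t)$ by a hyperplane orthogonal to $\nu_{jk}$ lies in a $(d-1)$-dimensional ball of radius $t$.*
2. *Almost surely, if $J=j$, $\pi(j)=k$ and $|X_1-c_j|\le t$, then $X_1\in\mathcal T_{jk}(t)$.*

*Proof.* On $\{J=j\}$, the points $Z_l$, $l\ne j$, form the optimal matching of $X_{-1}$ to the reference points other than $u_j$. Thus $X_{-1}$ determines the lengths of all arcs leaving vertices other than $j$.

If $j<n$ and $\pi(j)=k$, delete all arcs leaving $j$ except $j\to k$. This changes no shortest path, and the remaining arc has length $|u_j-u_k|\,X_1\cdot\nu_{jk}$. If $j=n$, no arc leaving $j$ is used at all.

In either case, on $\{J=j,\pi(j)=k\}$, the pair $(w,\pi)$ is a measurable function of $X_{-1}$ and $X_1\cdot\nu_{jk}$. So on this event $c_j=\gamma_{jk}(X_{-1},X_1\cdot\nu_{jk})$ for a measurable function $\gamma_{jk}$. Take
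$$\mathcal T_{jk}(t)=\{x:\ |x-\gamma_{jk}(X_{-1},x\cdot\nu_{jk})|\le t\}.\qquad∎$$

For $R\ge1$, let $\mathcal Q_R$ consist of the cubes of $\mathcal Q$ that meet $[-R,R]^d$. There are at most $4R/\delta$ of them along each axis, so $|\mathcal Q_R|\le(4R)^dn$.

**Lemma S3 (convex functions).** *There is $C_0=C_0(d,R)$ with the following property. If $\varphi$ is convex on $\mathbb R^d$ with all subgradients in $[0,1]^d$, and $H>0$, then at most $C_0n/H$ cubes $Q\in\mathcal Q_R$ satisfy $\operatorname{diam}\partial\varphi(Q)>H\delta$.*

*Proof.* Let $z$ be the lower corner of $Q$, and choose $\xi_0\in\partial\varphi(z)$. Put $\rho=(d+1)\delta$ and
$$f(y)=\varphi(y)-\varphi(z)-\xi_0\cdot(y-z)\ge0,$$
$$G(z)=\sum_{i=1}^d\{\varphi(z+\rho e_i)+\varphi(z-\rho e_i)-2\varphi(z)\}.$$
The $\ell^1$ ball of radius $\rho$ about $z$ has vertices $z\pm\rho e_i$. By convexity, $f\le G(z)$ on this ball.

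If $x\in Q$ and $\xi\in\partial\varphi(x)$, then $x\pm\delta e_i$ lies in the ball, and
$$\pm\delta(\xi-\xi_0)_i\le f(x\pm\delta e_i)-f(x)\le G(z).$$
Hence $\operatorname{diam}\partial\varphi(Q)\le2\sqrt d\,G(z)/\delta$.

The first differences $\varphi(z+\rho e_i)-\varphi(z)$ lie in $[0,\rho]$. Along a grid line in direction $e_i$, the $i$th terms of $G$ therefore telescope to at most $(d+1)\rho$. There are at most $(4R/\delta)^{d-1}$ such lines for each $i$. Consequently
$$\sum_{Q\in\mathcal Q_R}\operatorname{diam}\partial\varphi(Q)\le C_0\,\delta^{1-d}=C_0\,n\delta,$$
and the claim follows. ∎

**Lemma S4 (the walls are not small).** *Let $d\ge2$, $\lambda\ge1$ and $\varepsilon>0$. There is $\eta=\eta(p,\lambda,\varepsilon)>0$ such that, whenever the $u_j$ lie in $[0,1]^d$ and $\Gamma(u)\le\lambda n$, all $\mathcal G$-measurable vectors $c_1,\dots,c_n$ satisfy*
$$\frac1n\sum_jP(|Z_j-c_j|\le\eta\delta)\le\varepsilon .$$

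*Proof.* The left side equals $P(|X_1-c_J|\le\eta\delta)$. Put
$$\alpha(v)=\sup\Big\{\int_Ep:\ \operatorname{vol}(E)\le v\Big\},$$
which tends to zero with $v$. Let $Q_1\in\mathcal Q$ be the cube containing $X_1$.

Let $\mathrm{OPT}_j$ be the largest sum of inner products in a matching of $X_{-1}$ to the reference points other than $u_j$. The convex function
$$\psi(x)=\max_j(x\cdot u_j+\mathrm{OPT}_j)$$
depends only on $X_{-1}$, and $u_J\in\partial\psi(X_1)$. Lemma S3 applies to both $\psi$ and $\varphi_w$. We first exclude four events.

*Event $E_1$: $Q_1\notin\mathcal Q_R$.* Choose $R$ so that $P(E_1)\le\varepsilon/5$.

*Event $E_2$: $Q_1\in\mathcal Q_R$ and $\operatorname{diam}\partial\psi(Q_1)>H\delta$.* The offending cubes depend only on $X_{-1}$ and have total volume at most $C_0/H$. So $P(E_2)\le\alpha(C_0/H)$.

*Event $E_3$: $Q_1\in\mathcal Q_R$ and $|u_J-u_{\pi(J)}|>H\delta$.* By Lemmas S1 and S3, $Z_J$ then lies in one of at most $C_0n/H$ cubes determined by $Z$. Since $J$ is uniform given $Z$, every integer $A\ge1$ satisfies
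$$P(E_3)\le AC_0/H+P(Q_1\text{ contains more than }A\text{ observations}).$$
The cubes of probability greater than $\sqrt A/n$ have total volume at most $A^{-1/2}$. For any other cube, Markov's inequality bounds by $A^{-1/2}$ the chance that it contains at least $A$ of $X_2,\dots,X_n$. Hence
$$P(E_3)\le AC_0/H+\alpha(A^{-1/2})+A^{-1/2}.$$
Choose $A$, and then an integer $H$, so that $P(E_2)$ and $P(E_3)$ are each at most $\varepsilon/5$.

*Event $E_4$: $J$ is crowded.* Call $j$ crowded if more than $M$ reference points lie within $2H\delta$ of $u_j$. Two reference points within that distance lie in cubes related by one of $(4H+3)^d$ translations. By the Cauchy–Schwarz inequality, each translation accounts for at most $\Gamma(u)$ ordered pairs. Thus $P(E_4)\le(4H+3)^d\lambda/M$. Choose $M$ so that this is at most $\varepsilon/5$.

For $Q\in\mathcal Q_R$ with $\operatorname{diam}\partial\psi(Q)\le H\delta$, let $\Lambda_Q$ be the set of pairs $(j,k)$ such that
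$$u_j\in\partial\psi(Q),\qquad j\text{ is not crowded},\qquad|u_j-u_k|\le H\delta.$$
For other cubes, let $\Lambda_Q$ be empty. These sets depend only on $X_{-1}$. If $(j_0,k_0)\in\Lambda_Q$, then every reference point occurring in $\Lambda_Q$ lies within $2H\delta$ of $u_{j_0}$. Hence $|\Lambda_Q|\le M^2$.

Outside $E_1\cup\dots\cup E_4$, we have $(J,\pi(J))\in\Lambda_{Q_1}$. If also $|X_1-c_J|\le\eta\delta$, Lemma S2 places $X_1$ in
$$\bigcup_{Q\in\mathcal Q_R}\ \bigcup_{(j,k)\in\Lambda_Q}Q\cap\mathcal T_{jk}(\eta\delta).$$
This set depends only on $X_{-1}$. By Fubini's theorem, its volume is at most
$$(4R)^dn\cdot M^2\cdot\sqrt d\,\delta\cdot\omega(\eta\delta)^{d-1}=(4R)^dM^2\sqrt d\,\omega\,\eta^{d-1}.$$
Since $d\ge2$, we can choose $\eta$ so that $\alpha$ of this volume is at most $\varepsilon/5$. None of the choices depends on $n$ or $u$. ∎

## B Proofs of Theorem 1, Lemma 1 and Corollary 1

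**Proof of Theorem 1.** Realize the copies $Z_j'$ as functions of $(w,\pi)$ and of an auxiliary random variable independent of the data. Condition on that variable and apply Lemma S4 with $\varepsilon/2$. This gives
$$\sum_jP(|Z_j-Z_j'|\le\eta\delta)\le\varepsilon n/2 .$$
Let $B$ be the set of indices for which this probability exceeds $1/2$. Then $|B|\le\varepsilon n$. For $j\notin B$ we have $v_j(g)\ge\frac14\Delta_g(\eta\delta)^2$, and (S1) gives (1). ∎

**Proof of Lemma 1.** Two synthetic points share a cube with probability at most $1/n$, so $E\,\Gamma(u)\le2n$.

The number $q_j$ is the volume of the Voronoi cell of $u_j$ within the unit cube. Thus $E\sum_jq_j^2$ is the probability that two independent uniform points $s,s'$ have the same nearest synthetic point. In that case, one of the two disjoint open balls of radius $|s-s'|/2$ about $s$ and $s'$ contains no synthetic point. Each ball meets the cube in volume at least $c_d|s-s'|^d$. Therefore
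$$E\sum_jq_j^2\le2\int_{\mathbb R^d}e^{-c_dn|y|^d}\,dy=C_d/n.\qquad∎$$

**Proof of Corollary 1.** Put $\varepsilon=1/(8\kappa)$ and $\lambda=\kappa/\varepsilon$. If $\Gamma(u)\le\lambda n$, take $B$ from Theorem 1. Otherwise let $B$ contain all indices; this happens with probability at most $\varepsilon$. Then $E|B|\le2\varepsilon n$, and the Cauchy–Schwarz inequality gives
$$\frac1rE\sum_{j\in B}N_j=E\sum_{j\in B}q_j\le\Big(E|B|\cdot E\sum_jq_j^2\Big)^{1/2}\le\sqrt{2\varepsilon\kappa}=\frac12.\tag{S2}$$

Condition on $(u,N)$. Use $a_j=N_j/r-1/n$ for the full-sample target, and $a_j=N_j/r$ for a nonrandom target. Since $r\le n/2$ and $N_j$ is an integer, both choices satisfy $a_j^2\ge N_j/(4r^2)$. By (1) and (S2), the mean squared error for $g$ is at least
$$\frac{\Delta_g(\eta\delta)^2}{32\,r}.$$

Taking $g(x)=x$ gives (2). For $g(x)=K_h(\cdot-x)\in L^2(\mathbb R^d)$,
$$\|g(x)-g(y)\|^2=2(4\pi h^2)^{-d/2}\big(1-e^{-|x-y|^2/(4h^2)}\big),$$
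which gives (3).

Finally, consider a fixed design with a uniform shift, and take $\varepsilon$ smaller in the argument above. By Markov's inequality, the conditional expectation of $r^{-1}\sum_{j\in B}N_j$ given the shift is at most $1/2$, except on a set of shifts of measure at most $2\sqrt{2\varepsilon\kappa}$. The same bounds hold for every other shift. ∎

## C Proof of Theorem 2

Condition on $(u,N)$. Lemmas S1 and S2 hold for any distinct reference points. Apply Lemma S2 with $c_j=E(Z_j\mid\mathcal G)$. Since $J$ is uniform and independent of $Z$, every $j$ satisfies
$$P(|Z_j-c_j|\le t)=nP(J=j,\ |X_1-c_j|\le t)\le n\sum_kP\{X_1\in\mathcal T_{jk}(t)\}.\tag{S3}$$
Integrating over sections bounds each term of the sum by $b\,\omega\,t^{d-1}$.

Hence $|Z_j-c_j|$ stochastically dominates $|W|$, where $W$ is uniform on the centered ball of volume $1/(bn^2)$ in $\mathbb R^{d-1}$. The differential entropy of $W$ is $-\log(bn^2)$. Because the Gaussian law maximizes entropy for a given second moment,
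$$E|Z_j-c_j|^2\ge E|W|^2\ge\frac{d-1}{2\pi e}(bn^2)^{-2/(d-1)}.$$
Also $\sum_j(N_j/r-1/n)^2\ge1/r-1/n$. The first assertion now follows from (S1). The second follows by inserting $b=(2\pi)^{-(d-1)/2}$ and $\operatorname{tr}\Sigma=d$.

For the last assertion, a centered ball has the largest standard Gaussian measure among balls of a given radius (Anderson, 1955). So (S3) is at most $n^2P(\chi^2_{d-1}\le t^2)$. Laurent and Massart (2000) show that $P(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}$. Taking $x=3\log n$ gives
$$E|Z_j-c_j|^2\ge(1-1/n)\big\{d-1-2\sqrt{3(d-1)\log n}\big\}=(1-o(1))\,d,$$
and (S1) completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** We use a known bound for the empirical measure $\mu_n$ of $n$ independent points with law $\mu$. For $d\ge3$, $E\,W_2^2(\mu_n,\mu)\le C_dn^{-2/d}$ (Goldman and Trevisan, 2021). For $d=2$, the bound is $C\log n/n$ (Ambrosio et al., 2019). We write the proof for $d\ge3$; the planar case only adds the logarithm.

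Let $\widehat T(s)=Z_j$ for $s\in V_j$. We first recall the standard stability argument (see Manole et al., 2024). Write $X_i=T(U_i)$ with independent $U_i\sim\mu$, and put
$$D_\phi(u,v)=\phi(u)-\phi(v)-T(v)\cdot(u-v).$$
The sum $\sum_jD_\phi(u_j,U_{\sigma(j)})$ differs from $-\sum_ju_j\cdot X_{\sigma(j)}$ by a quantity that does not depend on the permutation $\sigma$. The optimal matching therefore minimizes it.

Condition (a) gives $|u-v|^2/(2L)\le D_\phi(u,v)\le L|u-v|^2/2$. So the optimal $\sigma$ satisfies
$$\frac1n\sum_j|u_j-U_{\sigma(j)}|^2\le L^2\,W_2^2\Big(\frac1n\sum_j\delta_{u_j},\frac1n\sum_i\delta_{U_i}\Big).$$
In both versions of Algorithm 1, $E\sum_j\int_{V_j}|s-u_j|^2\,ds\le Cn^{-2/d}$. The triangle inequality and the Lipschitz continuity of $T$ now give
$$E\int|\widehat T-T|^2\,d\mu\le Cn^{-2/d}.\tag{S4}$$

Condition on the data and the reference points, and put $f=g\circ\widehat T$. Since the cells have equal volume, $\int f\,d\mu=n^{-1}\sum_ig(X_i)$.

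Let $\Pi$ be a polynomial of degree less than $\beta$ on each of the $S^d$ strata, with coefficients in the Hilbert space. The integration errors in different strata are independent and centered. They do not change when $\Pi$ is subtracted from $f$. By Jensen's inequality within each stratum,
$$E\Big\|\frac1r\sum_if(s_i)-\int f\,d\mu\Big\|^2\le S^{-d}\int\|f-\Pi\|^2\,d\mu=\frac mr\int\|f-\Pi\|^2\,d\mu .$$
Choose $\Pi$ to be the Taylor polynomial of $g\circ T$ on each stratum. By (S4), the unconditional mean squared error is at most
$$\frac Cr\Big\{\operatorname{Lip}(g)^2\,n^{-2/d}+r^{-2\beta/d}\sup\|D^\beta(g\circ T)\|^2\Big\}.$$

For $g(x)=x$, both coefficients are bounded. For $g(x)=K_h(\cdot-x)$, the derivatives of order $l$ have $L^2$ norm at most $C_lh^{-d/2-l}$. Thus $\operatorname{Lip}(g)\le Ch^{-d/2-1}$, and $\|D^\beta(g\circ T)\|\le Ch^{-d/2-\beta}$ for $h\le1$. This proves both bounds. ∎

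**Proof of Corollary 2.** If $r\le n/2$, the stated sizes are necessary by (2) and (3). If $r>n/2$, there is nothing to prove, since $nh^d\ge1$.

For sufficiency, take the smallest $r=mS^d$ with $r\ge n(nh^d)^{-2/d}$. It is within a constant factor of that threshold. Since $d\ge3$,
$$rh^d\ge(nh^d)^{1-2/d}\ge(nh^d)^{1/3}.$$
Hence $(rh^d)^{-6/d}\le(nh^d)^{-2/d}$. Theorem 3 with $\beta=3$ now bounds the error of the density estimator by $C/(nh^d)$. The same computation with $h=1$ handles the mean. ∎
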